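# A SHORT CONVERGENCE PROOF FOR RECURSIVE MULTISCALE TRUST-REGION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given that the recursive trust-region algorithms of Gratton, Sartenaer and Toint drive the fine-level gradient to zero. The assumptions are those of the original analysis: a possibly nonconvex objective that is bounded below, uniformly bounded Hessians and Hessian approximations, and Cauchy decrease for Taylor steps. The proof rests on one inequality which, when it holds for the iterations at some level, is inherited by the step they return to the next level. The same inequality yields the $O(\epsilon^{-2})$ complexity bound, with a constant no worse than the original one, for the successful Taylor iterations that are not discarded at a finer level. An example shows that this qualification is necessary.

**Keywords:** nonlinear optimization, trust-region methods, multilevel algorithms, global convergence, worst-case complexity.

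**AMS subject classifications.** 90C30, 65K05, 90C26

## 1. Introduction.

Many large optimization problems come with a hierarchy of cheaper descriptions, such as discretizations on coarser grids. The recursive multiscale trust-region (RMTR) method of Gratton, Sartenaer and Toint [5] exploits such a hierarchy by allowing a trial step to be computed by a complete trust-region run at the next coarser level. Its main theoretical property is that the fine-level gradients converge to zero, whatever the number of levels and the pattern of recursion [5, Theorem 4.13]. This result is accompanied by a complexity bound [5, Theorem 4.10]. (Statements and numbering are quoted from the preprint version of [5].)

The original analysis passes through thirteen numbered results. It compares the gradients at all iterations nested within a given one, shows that all these iterations are very successful when the radius is small, and bounds their number. It then bounds all radii from below. Only at the end does it obtain a Cauchy-type inequality for recursive steps, from which convergence follows by the single-level theory of [3].

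Later work has extended the method in several directions. Gratton, Mouffe, Toint and Weber-Mendonça [4] treat bound constraints in the infinity norm, and Gross and Krause [6] analyze a variant under weaker smoothness assumptions. Baraldi, Hintermüller and Wang [1] consider composite nonsmooth problems with row-orthonormal restrictions, and also work with a Cauchy condition for coarse steps. A simpler multilevel theory is given by Calandra, Gratton, Riccietti and Vasseur [2], and is carried over to manifolds in [7]. It is written for two levels and concerns a different algorithm, in which adaptive regularization replaces the trust region.

Our aim is to simplify the proof for RMTR itself. The idea is to use a Cauchy-type inequality as the induction hypothesis. If each iteration of a run predicts a decrease of at least $\min[a\Delta,b]$, where $\Delta$ is its radius and $b$ is small enough, then the run is finite and the step it returns obeys a bound of the same form. This statement involves a single level, and applying it once per level gives finiteness, complexity and convergence. Gradient norms at different levels need not be compared, and no result from trust-region theory is assumed.

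Several ingredients are borrowed. The elementary estimates of Lemma 3.1 appear in [5, Lemma 4.1 and (4.39)], and the device of counting Taylor iterations across levels comes from [5, Theorem 4.9]. The closest precursor of our inequality is [5, Lemma 4.12], whose proof there depends on the analysis of nested iterations. The lower bound on the radius and the passage from a limit inferior to a limit follow classical patterns (see [3, Section 6.4] and [8]). What we add is the inherited inequality of Lemma 3.2 and the induction it permits.

Section 2 recalls the algorithm. Section 3 proves the complexity bound (Theorem 3.4) and global convergence (Theorem 3.5). Section 4 contains brief comments.

## 2. The recursive trust-region algorithm.

The problem is to minimize a function $f:\Re^n\to\Re$ that is bounded below by a constant $f_{\rm low}$. We are given twice continuously differentiable functions $f_i:\Re^{n_i}\to\Re$ for $i=0,\ldots,r$, with $f_r=f$. Consecutive levels are linked by injective linear prolongations $P_i:\Re^{n_{i-1}}\to\Re^{n_i}$ and by restrictions $R_i=P_i^T$, which is the normalization adopted in [5, (4.3)].

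We write $\|\cdot\|$ for the Euclidean norm, and define a norm at each level by

$$\|s\|_r=\|s\|,\qquad \|s\|_{i-1}=\|P_is\|_i. \tag{2.1}$$

Let $\kappa_\sigma\in(0,1]$ be the largest constant such that $\|s\|_i^2\ge\kappa_\sigma\|s\|^2$ for all $i$ and $s$.

A *call* at level $i$ receives a function $h_i$, a starting point $x_{i,0}$ and an outer radius $D$. It generates iterates $x_{i,k}$, with gradients $g_{i,k}=\nabla h_i(x_{i,k})$, and the counter $k$ restarts with each call. The parameters satisfy

$$0<\eta_1\le\eta_2<1,\qquad 0<\gamma_1\le\gamma_2<1,\qquad \kappa_{\rm red},\,\kappa_{\rm g},\,\epsilon_i^\Delta,\,\epsilon_i^{\rm g}\in(0,1),\qquad \Delta_i^{\rm s}>0,$$

except that $\epsilon_r^{\rm g}=0$ is also permitted. The outermost call has $i=r$, $h_r=f$ and $D=\infty$, and starts at a point where $\|g_{r,0}\|>\epsilon_r^{\rm g}$.

> **Algorithm 2.1: RMTR$(i,h_i,x_{i,0},D)$**
>
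> **Step 0: Initialization.** Let $k=0$ and $\Delta_{i,0}=\min[\Delta_i^{\rm s},D]$.
>
> **Step 1: Step computation.** Obtain a step $s_{i,k}$ and a predicted decrease $\delta_{i,k}$ in one of two ways.
>
> *Taylor iteration.* For some symmetric matrix $H_{i,k}$, find $s_{i,k}$ with $\|s_{i,k}\|_i\le\Delta_{i,k}$ and
> $$\delta_{i,k}\stackrel{\rm def}{=}-\langle g_{i,k},s_{i,k}\rangle-\tfrac12\langle s_{i,k},H_{i,k}s_{i,k}\rangle\ge\kappa_{\rm red}\|g_{i,k}\|\min\left[\frac{\|g_{i,k}\|}{1+\|H_{i,k}\|},\Delta_{i,k}\right]. \tag{2.2}$$
>
> *Recursive iteration.* This option is available when $i>0$ and
> $$\|R_ig_{i,k}\|\ge\kappa_{\rm g}\|g_{i,k}\|,\qquad \|R_ig_{i,k}\|>\epsilon_{i-1}^{\rm g}. \tag{2.3}$$
> Let $x_{i-1,0}=R_ix_{i,k}$ and
> $$h_{i-1}(x)=f_{i-1}(x)+\langle R_ig_{i,k}-\nabla f_{i-1}(x_{i-1,0}),\,x-x_{i-1,0}\rangle,$$
> so that $g_{i-1,0}=R_ig_{i,k}$. If RMTR$(i-1,h_{i-1},x_{i-1,0},\Delta_{i,k})$ returns $x_{i-1,*}$, let
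> $$s_{i,k}=P_i(x_{i-1,*}-x_{i-1,0}),\qquad \delta_{i,k}=h_{i-1}(x_{i-1,0})-h_{i-1}(x_{i-1,*}).$$
>
> **Step 2: Acceptance.** Let $\rho_{i,k}=[h_i(x_{i,k})-h_i(x_{i,k}+s_{i,k})]/\delta_{i,k}$. If $\rho_{i,k}\ge\eta_1$, the iteration is *successful* and $x_{i,k+1}=x_{i,k}+s_{i,k}$. If not, $x_{i,k+1}=x_{i,k}$.
>
> **Step 3: Termination.** Return $x_{i,*}=x_{i,k+1}$ if $\|g_{i,k+1}\|_\infty\le\epsilon_i^{\rm g}$ or $\|x_{i,k+1}-x_{i,0}\|_i>(1-\epsilon_i^\Delta)D$.
>
> **Step 4: Radius update.** Pick $\Delta_{i,k}^+$ in $[\Delta_{i,k},\infty)$ if $\rho_{i,k}\ge\eta_2$, in $[\gamma_2\Delta_{i,k},\Delta_{i,k}]$ if $\eta_1\le\rho_{i,k}<\eta_2$, and in $[\gamma_1\Delta_{i,k},\gamma_2\Delta_{i,k}]$ otherwise. Let
> $$\Delta_{i,k+1}=\min\left[\Delta_{i,k}^+,\;D-\|x_{i,k+1}-x_{i,0}\|_i\right], \tag{2.4}$$
> and repeat from Step 1 with $k+1$ in place of $k$.

It is understood that a call at a level $i<r$ does not return before its first successful iteration. An earlier return would make the calling iteration's ratio equal to $0/0$, so this convention alters no well-defined run. It is also implicit in [5, Lemma 4.6].

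Two further liberties are allowed. A lower-level call may be stopped at any time after its first successful iteration, as in V- and W-cycles, and the gradient test of Step 3 may use the Euclidean norm. In all cases, every iteration $(i,k)$ that is started satisfies

$$\|g_{i,k}\|>\epsilon_i^{\rm g}\qquad\text{and}\qquad D-\|x_{i,k}-x_{i,0}\|_i\ge\epsilon_i^\Delta D. \tag{2.5}$$

Indeed, this holds at $x_{i,0}$ by (2.3) or by the choice of $x_{r,0}$, and at any other point because the tests of Step 3 have failed there. In particular, all radii are positive.

## 3. Global convergence.

As in [5], we assume throughout that there is a constant $\kappa_{\rm H}$ such that

$$1+\|\nabla^2h_i(x)\|\le\kappa_{\rm H}\qquad\text{and}\qquad 1+\|H_{i,k}\|\le\kappa_{\rm H} \tag{3.1}$$

for all levels, points and iterations. We set

$$L=\kappa_{\rm H}/\kappa_\sigma,\qquad \Delta^{\rm s}=\min_i\Delta_i^{\rm s},\qquad \epsilon^\Delta=\min_i\epsilon_i^\Delta.$$

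We say that an iteration *produces a step* if its Step 1 ends, which is not yet known for recursive iterations. Our first lemma shows that the two kinds of steps obey the same bounds on length and on prediction error.

**Lemma 3.1.** *The iterates of a call at level $i$ satisfy $\|x_{i,k}-x_{i,0}\|_i\le D$. If iteration $(i,k)$ produces a step, then $\|s_{i,k}\|_i\le\Delta_{i,k}$ and*

$$h_i(x_{i,k})-h_i(x_{i,k}+s_{i,k})\ge\delta_{i,k}-L\Delta_{i,k}^2. \tag{3.2}$$

*Proof.* Step 0 and (2.4) give $\Delta_{i,k}\le D-\|x_{i,k}-x_{i,0}\|_i$. The bound on the steps at level $i$ therefore implies the bound on the iterates at that level. The bound on a Taylor step is imposed, and the bound on a recursive step is, by (2.1), the bound on the last iterate at level $i-1$. Both bounds follow by induction on $i$.

By Taylor's theorem and (3.1), the left-hand side of (3.2) is within $\frac12L\Delta_{i,k}^2$ of $-\langle g_{i,k},s_{i,k}\rangle$. It suffices to show the same for $\delta_{i,k}$. For a Taylor iteration this is clear from its definition. For a recursive one, expand $h_{i-1}$ along $z=x_{i-1,*}-x_{i-1,0}$, and note that $\|z\|_{i-1}\le\Delta_{i,k}$ and $\langle g_{i-1,0},z\rangle=\langle R_ig_{i,k},z\rangle=\langle g_{i,k},s_{i,k}\rangle$. □

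The next result is the core of the proof. It concerns a single call, so we drop the level index. The weights $N_k$ serve only for the complexity bound; for convergence alone they may all be taken equal to one.

**Lemma 3.2.** *Let $a,b>0$ satisfy*

$$\frac ba\le\min\left[\Delta^{\rm s},\frac{\gamma_1^2(1-\eta_2)\,a}{L}\right]. \tag{3.3}$$

*Consider the first $K$ iterations of a call with outer radius $D$, where $1\le K\le\infty$. Suppose that each of them produces a step with*

$$\delta_k\ge N_k\min[a\Delta_k,\,b]\qquad\text{for some }N_k\ge1. \tag{3.4}$$

*Then $K$ is finite and, if $\mathcal S$ is the set of successful iterations among them,*

$$h(x_0)-h(x_K)\ge\Big(\sum_{k\in\mathcal S}N_k\Big)\min[\eta_2\epsilon^\Delta aD,\;\eta_1b]. \tag{3.5}$$

*Proof.* Let $\nu=b/a$ and $k<K$. If $\gamma_1\Delta_k\le\nu$, then $\delta_k\ge a\gamma_1\Delta_k$, and (3.2) and (3.3) give

$$1-\rho_k\le\frac{L\Delta_k}{a\gamma_1}\le\frac{L\nu}{a\gamma_1^2}\le1-\eta_2, \tag{3.6}$$

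so that $\Delta_k^+\ge\Delta_k$. Otherwise $\Delta_k^+\ge\gamma_1\Delta_k>\nu$. In both cases $\Delta_k^+\ge\min[\Delta_k,\nu]$. Since $\Delta_0\ge\min[\nu,D]$, it follows from (2.4) and (2.5) that

$$\Delta_k\ge\min[\nu,\,\epsilon^\Delta D]\qquad\text{for all }k<K. \tag{3.7}$$

Now let $k\in\mathcal S$, so that $h$ decreases by $\rho_k\delta_k$. If $\Delta_k\ge\nu$, this is at least $\eta_1N_kb$. If $\Delta_k<\nu$, then $\rho_k\ge\eta_2$ by (3.6) and $\Delta_k\ge\epsilon^\Delta D$ by (3.7), and the decrease is at least $\eta_2N_ka\epsilon^\Delta D$. Hence

$$h(x_k)-h(x_{k+1})\ge N_k\min[\eta_2\epsilon^\Delta aD,\;\eta_1b]\qquad(k\in\mathcal S). \tag{3.8}$$

The values $h(x_k)$ are bounded below: by $f_{\rm low}$ at level $r$, and at other levels because the iterates stay in a compact ball (Lemma 3.1). Thus $\mathcal S$ is finite. If $K$ were infinite, all late iterations would be unsuccessful and $\Delta_k$ would tend to zero, contradicting (3.7). So $K$ is finite, and summing (3.8) gives (3.5). □

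For a complete lower-level call, the left-hand side of (3.5) is the predicted decrease of the calling iteration, and $D$ is the radius of that iteration. Thus (3.5) is (3.4) one level higher, with $(a,b)$ replaced by $(\eta_2\epsilon^\Delta a,\eta_1b)$.

This dictates our constants. For $\epsilon>0$ and $i=0,\ldots,r$, let

$$a_i=(\eta_2\epsilon^\Delta)^i\kappa_{\rm red}\,\epsilon,\qquad \mu=\min\left[\Delta^{\rm s},\frac{\gamma_1^2(1-\eta_2)\,a_r}{L}\right],\qquad b_i=\eta_1^i(\epsilon^\Delta)^r\kappa_{\rm red}\,\epsilon\,\mu. \tag{3.9}$$

Since $\eta_1\le\eta_2$, we have $b_i\le a_i\mu$. As $a_r\le a_i$, every pair $(a_i,b_i)$ therefore satisfies (3.3). Note also that $\mu\le\epsilon/L\le\epsilon/\kappa_{\rm H}$.

As for the weights, let $N_{i,k}=1$ for a Taylor iteration. For a recursive iteration, let $N_{i,k}$ be the sum of the $N_{i-1,\ell}$ over the successful iterations of the call it makes. Every call that returns to a higher level contains a successful iteration, so $N_{i,k}\ge1$ whenever a step is produced.

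**Lemma 3.3.** *Let $\epsilon>0$ satisfy $\epsilon\le\epsilon_j^{\rm g}$ for all $j<r$. Then every iteration $(i,k)$ produces a step, and*

$$\delta_{i,k}\ge N_{i,k}\min[a_i\Delta_{i,k},\,b_i]\qquad\text{whenever }\|g_{i,k}\|>\epsilon. \tag{3.10}$$

*Proof.* For a Taylor iteration with $\|g_{i,k}\|>\epsilon$, (2.2) and (3.1) give

$$\delta_{i,k}\ge a_0\min[\epsilon/\kappa_{\rm H},\Delta_{i,k}]\ge a_i\min[\mu,\Delta_{i,k}]\ge\min[a_i\Delta_{i,k},\,b_i].$$

This settles level 0 in particular. Assume the result at level $i-1$, and let iteration $(i,k)$ be recursive. By (2.5), all iterations of the call it makes have gradient norm above $\epsilon$, so they satisfy (3.4) with $(a,b)=(a_{i-1},b_{i-1})$. By Lemma 3.2 the call returns, and (3.5) with $D=\Delta_{i,k}$ is (3.10). □

One more application of Lemma 3.2 gives the complexity bound. Call a Taylor iteration *retained* if it is successful and if every recursive iteration within which it takes place is also successful. These are the Taylor iterations, at all levels, whose steps contribute to the fine-level iterates. Their number is the sum of the $N_{r,k}$ over the successful iterations at level $r$.

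**Theorem 3.4.** *Suppose that $f\ge f_{\rm low}$, that (3.1) holds and that $\epsilon=\min_{0\le i\le r}\epsilon_i^{\rm g}>0$. Then Algorithm RMTR stops after finitely many iterations in total, at a point that passes the level-$r$ gradient test. The number of retained Taylor iterations is at most $(f(x_{r,0})-f_{\rm low})/\theta(\epsilon)$, where*

$$\theta(\epsilon)=\eta_1^{r+1}(\epsilon^\Delta)^r\kappa_{\rm red}\,\epsilon\,\min\left[\Delta^{\rm s},\;\frac{\gamma_1^2(1-\eta_2)(\eta_2\epsilon^\Delta)^r\kappa_{\rm red}\kappa_\sigma}{\kappa_{\rm H}}\,\epsilon\right].$$

*The same bound holds for the number of successful iterations at level $r$.*

*Proof.* By Lemma 3.3, all lower-level calls return. By (2.5) and (3.10), Lemma 3.2 applies to the outermost call with $(a,b)=(a_r,b_r)$ and $D=\infty$. This call is therefore finite, and only the gradient test can end it. The bounds follow from (3.5), because $\eta_1b_r=\theta(\epsilon)$ and $N_{r,k}\ge1$. □

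Two comments relate this result to [5, Theorem 4.10].

1. The denominator in that theorem is at most $\eta_1^{r+1}(\epsilon^\Delta)^r\kappa_{\rm red}\,\epsilon\,\gamma_1^{r+2}\min[\Delta^{\rm s},\kappa_2\epsilon]$, where, by [5, (4.27)–(4.28)],
$$\kappa_2\le\frac{\kappa_{\rm g}^r(1-\eta_2)(\eta_2\epsilon^\Delta)^r\kappa_{\rm red}\kappa_\sigma}{2\kappa_{\rm H}}.$$
It is thus at most $\gamma_1^r\theta(\epsilon)$. Our constant is therefore at least as good for every choice of the parameters, and it has no explicit dependence on the dimensions $n_i$.

2. The statement in [5] speaks of successful Taylor iterations at any level. Its proof sums decreases over successful iterations only [5, (4.55)], and so counts the retained ones. The statement must be read in this way, since the others admit no bound in terms of the data.

   To see this, take $r=1$, $n_0=n_1=1$, $P_1=1$, $f(x)=\frac12x^2$, $f_0=0$ and $x_{1,0}=2$. Use exact Hessians, let $\Delta_0^{\rm s}=\Delta_1^{\rm s}=1$, and let $\kappa_{\rm red}$, $\kappa_{\rm g}$ and all tolerances equal $\frac12$. The Taylor step $s_{1,0}=-1$ has $\rho_{1,0}=1$, so we may choose $\Delta_{1,1}=2p$ for any integer $p\ge2$. A recursive iteration at $x_{1,1}=1$ then has $h_0(x)=x-1$. If its radius is kept equal to one, the coarse call can take $p+1$ successful unit steps before returning the point $-p$. This point is rejected, since $f(-p)>f(1)$. The integer $p$ is arbitrary, although the problem and all constants are fixed.

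We now turn to the main result.

**Theorem 3.5.** *Suppose that $f$ is bounded below, that (3.1) holds and that Algorithm RMTR is run with $\epsilon_r^{\rm g}=0$. Then every lower-level call returns, and either the algorithm stops at a point where $\nabla f$ vanishes, or*

$$\lim_{k\to\infty}\|g_{r,k}\|=0.$$

*Proof.* Lower-level calls return by Lemma 3.3. Assume that the algorithm does not stop, so that no $g_{r,k}$ is zero. If $\liminf_k\|g_{r,k}\|$ were positive, all $\|g_{r,k}\|$ would exceed some $\epsilon$ allowed in Lemma 3.3, and the outermost call would be finite by Lemma 3.2. Hence $\liminf_k\|g_{r,k}\|=0$.

Let $f_*$ be the limit of the nonincreasing sequence $f(x_{r,k})$, and fix any $\epsilon$ allowed in Lemma 3.3. Given $k$ with $\|g_{r,k}\|>\epsilon$, let $m>k$ be the first index with $\|g_{r,m}\|\le\epsilon$. Summing over the successful iterations $\ell$ with $k\le\ell<m$, we obtain

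$$\begin{aligned}
f(x_{r,k})-f_*&\ge\eta_1\sum_\ell\min[a_r\Delta_{r,\ell},\,b_r]\\
&\ge\eta_1\min\big[a_r\|x_{r,k}-x_{r,m}\|,\,b_r\big]\\
&\ge\eta_1\min\left[\frac{a_r}{\kappa_{\rm H}}\big(\|g_{r,k}\|-\epsilon\big),\,b_r\right].
\end{aligned}$$

The first inequality uses (3.10), the second uses $\|x_{r,k}-x_{r,m}\|\le\sum_\ell\Delta_{r,\ell}$, and the third uses the fact that $\nabla f$ is Lipschitz continuous with constant $\kappa_{\rm H}$. The left-hand side tends to zero as $k\to\infty$, while $a_r$ and $b_r$ do not depend on $k$. Thus $\limsup_k\|g_{r,k}\|\le\epsilon$, and $\epsilon$ can be taken arbitrarily small. □

The first inequality of (2.3) has not been used, so both theorems remain true if it is removed from the algorithm. We do use it for an extension discussed in [5], where the coarse tolerances are allowed to shrink so that recursion remains possible for arbitrarily small gradients. As in [5, Lemma 4.12], we look at the first successful coarse iteration.

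**Corollary 3.6.** *Theorem 3.5 remains true if each lower-level call has its own positive gradient tolerance, used both in (2.3) and in Step 3, even if these tolerances tend to zero.*

*Proof.* We show by induction on $i$ that every iteration produces a step and that, for every $\epsilon>0$, with the constants (3.9),

$$\delta_{i,k}\ge\min[a_i\Delta_{i,k},\,b_i]\qquad\text{whenever }\|g_{i,k}\|>\epsilon/\kappa_{\rm g}^i. \tag{3.11}$$

Taylor iterations are treated as in Lemma 3.3, so let $(i,k)$ be recursive. The iterations of the call it makes have gradient norms above the tolerance of that call. The induction hypothesis, with $\epsilon$ small enough, and Lemma 3.2 with unit weights show that the call returns.

Now take any $\epsilon$ with $\|g_{i,k}\|>\epsilon/\kappa_{\rm g}^i$. Up to and including the first successful one, the iterations of the call have gradient $R_ig_{i,k}$, whose norm exceeds $\epsilon/\kappa_{\rm g}^{i-1}$ by (2.3). By Lemma 3.2, these iterations reduce $h_{i-1}$ by at least $\min[a_i\Delta_{i,k},b_i]$. Later iterations do not increase $h_{i-1}$, which proves (3.11).

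The proof of Theorem 3.5 now applies, with (3.11) in place of (3.10) and $\epsilon/\kappa_{\rm g}^r$ as the threshold on $\|g_{r,k}\|$. □

## 4. Comments and perspectives.

We have derived the first-order theory of Algorithm RMTR from a single-level lemma whose conclusion has the same form as its hypothesis. The only properties of the coarse models that were used are $g_{i-1,0}=R_ig_{i,k}$ and the bound (3.1). The results therefore also cover the second-order and Galerkin models of [5, Section 3], provided their Hessians satisfy (3.1).

The example following Theorem 3.4 shows that a bound on the total work, including discarded coarse iterations, requires some further restriction on the algorithm, such as a limit on the growth of the radii or on the length of the calls. It would be useful to know which restrictions preserve the order $\epsilon^{-2}$. It would also be of interest to find analogues of Lemma 3.2 for the bound-constrained and nonsmooth methods of [4] and [1], which we have not considered here.
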